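# The El Farol Bar Problem in a Growing Town: Reinforcement Learning with and without Regulars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whitehead (2008) showed that a fixed population of Erev–Roth reinforcement learners sorts in the El Farol bar problem: regulars take the $C$ seats and everyone else learns to stay away. We ask whether this survives when the population in week $t$ is $\lfloor nt^\gamma\rfloor$, with $0<\gamma<1$. A good night, a night at home and a crowded night pay $G>S>B>0$, and newcomers begin with a propensity to stay at home greater than $S$. If $\gamma>1-B/S$, then almost surely the bar is eventually crowded every week, although each individual's probability of going tends to zero. If $\gamma<1-B/S$, sorting has positive probability, but so does a steady state with no regulars, in which a visit is worth only $(1-\gamma)S$. Apart from borderline cases, we determine all attainable steady states made up of regulars and a Poisson crowd. In each, either there are no regulars or they hold all but at most $(G-B)^2/(2\pi\gamma^2S^2)$ seats.

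## 1 Introduction

In Arthur's (1994) El Farol bar problem, the residents of a town choose each week between staying at home and visiting a bar that is pleasant only when it is not crowded. Whitehead (2008) lets the residents follow the reinforcement rule of Erev and Roth (1998) and finds that they sort. In the long run the bar is exactly full, and the same people fill it.

Whitehead's proof has to allow for the fact that each learner's step size depends on her own accumulated payoffs. In a fixed population this is a technical matter, since all step sizes are of order $1/t$. If people keep moving to town, step sizes differ by unbounded factors, and there is always someone who has not yet learned to stay away. Does the bar still acquire regulars?

We study a town whose population grows like $t^\gamma$, with $0<\gamma<1$, so that arrivals become ever rarer. We assume throughout that payoffs satisfy $G>S>B>0$ and that the initial propensity to stay at home exceeds $S$. We make three contributions.

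First, we locate the growth rate above which sorting is impossible. Sorting has positive probability when $\gamma<1-B/S$ and probability zero when $\gamma>1-B/S$.

Second, we show that almost sure sorting fails for every $\gamma>0$. Below the critical rate, with positive probability, nobody becomes a regular and attendance settles to a Poisson law. A visit is then worth $(1-\gamma)S$, which is strictly less than a night at home. Yogi Berra's joke about a place too crowded for anybody to go there, which Whitehead recalls in a footnote, describes this state literally.

Third, we classify the steady states in which regulars share the bar with a Poisson crowd, apart from borderline parameter values. When the bar is large, there is a gap in the possible numbers of regulars. With Arthur's 60 seats, payoffs $(3,2,1)$ and $\gamma=1/4$, the possible numbers are exactly 0, 59 and 60.

The intuition is a balance of exponents. Suppose that a visit is worth $\theta S$, with $\theta<1$. A resident of $a$ weeks' standing then attends with probability of order $a^{\theta-1}$, so the town supplies a crowd of order $t^{\gamma+\theta-1}$. A crowd that neither vanishes nor explodes requires $\theta=1-\gamma$. A regular does better than a visitor because she does not compete with herself. She stays only if this advantage of one seat makes up the shortfall $\gamma S$, and it cannot do so when the crowd is large and variable.

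Section 2 reviews earlier work and Section 3 sets out the model. Section 4 states and proves the main result, and Section 5 concludes. Two estimates for a single learner are proved in the appendices.

## 2 The El Farol Bar Problem

### 2.1 Learning in a Fixed Population

Franke (2003) simulates reinforcement learning in the El Farol problem. Duffy and Hopkins (2005) prove sorting in market entry games with linear payoffs, and Whitehead (2008) treats the discontinuous El Farol payoff. Both proofs combine a Lyapunov function with non-convergence results such as those of Hopkins and Posch (2005). Perepelitsa (2015) and Bou Dagher, Perepelitsa and Zatorska (2026) study sorting and its time scale through kinetic equations. In all of this work the set of players is fixed.

### 2.2 Learning in a Changing Population

Juul, Kianercy, Bernhardsson and Pigolotti (2013) show that replacing experienced players by naive ones moves the rest points of the replicator dynamics away from Nash equilibrium. Lykouris, Syrgkanis and Tardos (2016) bound the welfare loss from turnover when players have low adaptive regret. These papers assume a constant rate of replacement. Here the arrival rate tends to zero, and its effect nevertheless persists.

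We work with martingales attached to individual players rather than with a limiting differential equation. Comparing one propensity with a power of another is an idea used by Beggs (2005), and the same normalisation is familiar from triangular urns (Janson 2006). The new difficulty is to control unboundedly many such urns, of very different ages, which jointly determine their own payoffs.

## 3 A Model of the El Farol Bar Problem in a Growing Town

### 3.1 The Stage Game and the Arrivals

Fix an integer capacity $C\ge1$ and payoffs $G>S>B>0$. A player who stays at home receives $S$. A player who goes receives $G$ if fewer than $C$ others go, and $B$ otherwise.

Fix $n>0$ and $\gamma\in(0,1)$. The players in week $t\geq 1$ are $1,\dots,N(t)$, where $N(t)=\lfloor nt^\gamma\rfloor$. Thus player $i$ arrives in week $t_i=\lceil(i/n)^{1/\gamma}\rceil$. Her *age* is $a_i(t)=t-t_i+1$.

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed parameters. For large $i$ we have $t_{i+1}-t_i\asymp t_i^{1-\gamma}$.

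### 3.2 Reinforcement Learning

Player $i$ begins week $t$ with propensities $g_i(t)$ to go and $h_i(t)$ to stay at home. On arrival these equal $g_0$ and $h_0$, where
$$g_0>0,\qquad h_0>S.$$
Given the past, players choose independently, and player $i$ goes with probability
$$y_i(t)=g_i(t)/Q_i(t),\qquad Q_i=g_i+h_i .$$
Her payoff is then added to the propensity of the action she took. Hence $Q_i\asymp a_i$.

We write $E_t$ for expectation given the history before week $t$, and $U_i(t)$ for player $i$'s expected payoff from going, given that history.

### 3.3 Steady States

**Definition 1** *Play* settles at $(k,\lambda)$, *where $0\le\lambda<\infty$, if there are $k$ players, the* regulars, *with $y_i(t)\to1$, while the remaining players, the* visitors, *satisfy*
$$\max_{\text{visitors } i<N(t)}y_i(t)\to0,\qquad \sum_{\text{visitors } i<N(t)}y_i(t)\to\lambda .$$
*Play* sorts *if it settles at $(C,0)$.*

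The latest arrival is omitted because she always begins with probability $g_0/(g_0+h_0)$. We shall see that, when play settles, the long-run frequency distribution of total attendance is that of $k+\mathrm{Poi}(\lambda)$.

If the regulars leave $m=C-k$ seats, the value of a visit in units of $S$ is
$$u_m(\lambda)=\frac{B+(G-B)\Pr\{\mathrm{Poi}(\lambda)\le m-1\}}{S}.$$
The corresponding value for a regular is $u_{m+1}(\lambda)$. For $m\le0$ we have $u_m\equiv B/S$. For $m\ge1$, the function $u_m$ is Lipschitz and decreases strictly from $G/S$ to $B/S$. When $\gamma<1-B/S$ we may therefore define $\lambda_m$ by
$$\lambda_0=0,\qquad u_m(\lambda_m)=1-\gamma\quad(m\ge1).$$

### 3.4 The Motion of a Single Player

**Proposition 1** *There are random variables $X_i$ with $\sup_iE X_i^2<\infty$ such that, for all $t\ge t_i$,*
$$\Big|\log g_i(t)-\sum_{r=t_i}^{t-1}\frac{U_i(r)}{Q_i(r)}\Big|+\Big|\log h_i(t)-\sum_{r=t_i}^{t-1}\frac{S}{Q_i(r)}\Big|\le X_i .$$

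**Proof** See Appendix A. ∎

For $0<\theta<h_0/S$, put
$$f_\theta(h)=\frac{\Gamma(h/S-\theta)}{\Gamma(h/S)},\qquad V_i^\theta=\frac{g_if_\theta(h_i)}{S},\qquad w(\theta)=\frac{g_0f_\theta(h_0)}S .$$

**Proposition 2** *The following hold uniformly for $\theta$ in a compact subset of $(0,1)$. We omit the index $i$.*

1. $E_t\,\Delta V^\theta=V^\theta(U-\theta S)/Q$.
2. *Always $y\lesssim V^\theta a^{\theta-1}$. When $y$ is sufficiently small,*
$$y=V^\theta a^{\theta-1}(1+O(y)),\qquad E_t(\Delta V^\theta)^2\lesssim V^\theta a^{-1-\theta}.$$
3. *Let $\kappa>1$, with $h_0/S-\kappa\theta$ positive and bounded away from zero. Start $V^\theta$ in week $s$ and stop it no later than the first week in which $U>\theta S$. Then $E_s\sup_t V^\theta(t)^\kappa\lesssim V^\theta(s)^\kappa$.*

**Proof** See Appendix B. ∎

Besides the usual maximal inequalities, we use three standard facts.

- A sum of independent Bernoulli$(y_i)$ variables is within $\sum y_i^2$ of $\mathrm{Poi}(\sum y_i)$ in total variation (Le Cam 1960).
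- The compensator $D$ of a non-negative supermartingale $V$, started at zero, satisfies $\|D_\infty\|_q\le q\|\sup V\|_q$ for $q\ge1$. This is Garsia's inequality (Dellacherie and Meyer 1982).
- Martingale differences $\xi_i$ bounded in $L^q$, with $1<q\le2$, satisfy $E\max_{j\le J}|\sum_{i\le j}\xi_i|^q\lesssim J$. This follows from Burkholder's inequality (Hall and Heyde 1980).

## 4 Long-run Behaviour in the Growing Town

**Theorem 1 (Main Result)** *Let $G>S>B>0$, $h_0>S$ and $0<\gamma<1$, and write $m=C-k$.*

*(a) Let $\gamma<1-B/S$ and $0\le k\le C$. If $k=0$ or $u_{m+1}(\lambda_m)>1$, then play settles at $(k,\lambda_m)$ with positive probability. This always includes $k=0$ and $k=C$.*

*(b) Let $\gamma<1-B/S$. Almost surely, if play settles at $(k,\lambda)$, then $k\le C$, $\lambda=\lambda_m$, and either $k=0$ or $u_{m+1}(\lambda_m)\ge1$.*

*(c) Let $\gamma>1-B/S$. Almost surely, more than $C$ players attend in all but finitely many weeks, and $y_i(t)\to0$ for every $i$.*

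**Corollary 1** *Under the hypotheses of part (b), almost surely, if play settles with $k\ge1$ regulars, then*
$$C-k\le\frac{(G-B)^2}{2\pi\gamma^2S^2}.$$

**Proof** For $m\ge1$, the condition $u_{m+1}(\lambda_m)\ge1$ reads
$$\Pr\{\mathrm{Poi}(\lambda_m)=m\}\ge\frac{\gamma S}{G-B}.\tag{1}$$
The left side is at most $e^{-m}m^m/m!\le(2\pi m)^{-1/2}$. ∎

For example, take $C=60$, $(G,S,B)=(3,2,1)$ and $\gamma=1/4$. The right side of (1) is $1/4$, and the corollary leaves only $k=0$ and $m\le2$. The left side of (1) is about $0.347$ for $m=1$ and $0.245$ for $m=2$. The attainable values of $k$ are therefore 0, 59 and 60. With no regulars, mean attendance is about 65 and three visits in four are disappointing.

The proof has a positive stage, which constructs the steady states, and a negative stage, which excludes the others.

### 4.1 Proof of Main Result: First Stage

Let $\gamma$ and $k$ be as in part (a). Call players $1,\dots,k$ regulars and all others visitors. We steer play close to the desired state by a large arrival week $T_0$. We then show that it stays close with conditional probability tending to one as $T_0\to\infty$. Implied constants do not depend on $T_0$.

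#### 4.1.1 The Stopped Process

Since $h_0>S$, we can fix $\kappa$ and $\beta$ with
$$\frac1{1-\gamma}<\kappa<\frac{h_0}{(1-\gamma)S},\qquad \frac1\kappa<\beta<1-\gamma .$$
A player is *established* in week $t$ if $a_i(t)\ge t^\beta$, and *new* otherwise. An established player remains established. Player $i$ is new for $O(t_i^\beta)$ weeks, and for large $t$ only the latest arrival can be new. Put
$$\Lambda_t=\sum_{\text{established visitors}}y_i(t),\qquad v(t)=u_m(\Lambda_t),\qquad \varepsilon(t)=(\log t)^{-1/2}.$$

Fix $c>0$ smaller than both $\gamma(\beta-1/\kappa)$ and the constant $\mu$ in the proof of Lemma 2, which does not depend on $c$. Let $\tau$ be the first week $t\ge T_0$ in which one of the following fails.

- **(H1)** If $m\ge1$, then $|v(t)-(1-\gamma)|\le\varepsilon(t)$. If $m=0$, then $\Lambda_t\le\varepsilon(t)$.
- **(H2)** Established visitors have $y_i(t)\le t^{-c}$, and regulars have $1-y_i(t)\le t^{-c}$.

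Before $\tau$ we have $\Lambda_t=\lambda_m+O(\varepsilon(t))$. By Le Cam's inequality, every visitor then satisfies
$$U_i(t)/S\le v(t)+O(t^{-c}),\tag{2}$$
with equality up to $O(t^{-c})$ unless some other player is new.

Let $s_i=\max(t_i,T_0)$. If $m\ge1$, give visitor $i$ the exponent
$$\theta_i=1-\gamma+\varepsilon(s_i)+s_i^{-c/2}.$$
If $m=0$, give all visitors one fixed exponent $\theta_i\in(B/S,1-\gamma)$. In either case (2) gives $U_i(t)\le\theta_iS$ for $s_i\le t<\tau$.

**Lemma 1** *For every large arrival week $T_0$ there is a history of positive probability after which:*

- *$\Lambda_{T_0}=\lambda_m+O(T_0^{\gamma-1}\log T_0)$ and (H2) holds;*
- *every regular has $h_i=h_0$ and $g_i\asymp T_0$;*
- *every visitor present has $V_i^{\theta_i}(T_0)\le w(\theta_i)$.*

**Proof** Every finite sequence of actions has positive probability. Let the regulars always go. If the visitors always stay at home, then $y_i\lesssim1/a_i$. This gives (H2) and $\Lambda_{T_0}\lesssim T_0^{\gamma-1}\log T_0$. Also $V_i^{\theta_i}\le w(\theta_i)$, because $f_\theta$ decreases. This settles the case $m=0$.

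For $m\ge1$, change the history so that all visitors with $t_i\le T_0/2$ go in the last $L$ weeks before $T_0$, where $L=O(T_0^{1-\gamma})$. There are $\asymp T_0^\gamma$ of them, and each ends with $g_i=g_0+BL$ and $Q_i\asymp T_0$. Thus $\Lambda_{T_0}\gtrsim LT_0^{\gamma-1}$, and raising $L$ by one changes $\Lambda_{T_0}$ by $O(T_0^{\gamma-1})$. Some such $L$ therefore gives the required value of $\Lambda_{T_0}$.

These visitors have $y_i\lesssim T_0^{-\gamma}$. Proposition 2 then gives $V_i^{\theta_i}\lesssim T_0^{-\varepsilon(T_0)}$, which tends to zero. ∎

We condition on this history from now on. Let $V_i(t)$, for $t\ge s_i$, be $V_i^{\theta_i}$ stopped at $\tau$. A player who arrives after $\tau$ keeps her initial value. By Proposition 2 and Lemma 1,
$$V_i(t)=w(\theta_i)+M_i(t)-D_i(t),\tag{3}$$
where $M_i$ is a martingale with $M_i(s_i)=0$, and $D_i$ is non-negative and non-decreasing. Before $\tau$,
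$$\Delta D_i=V_i\,(\theta_iS-U_i)/Q_i.\tag{4}$$
Put
$$V_i^*=\sup_tV_i(t),\qquad \omega_i=\sup_{t\ge s_{i+1}}|M_i(t)-M_i(s_{i+1})| .$$

When $m\ge1$ and $t_i\ge T_0$, we also use the lower exponent $\tilde\theta_i=1-\gamma-\varepsilon(t_i)/4$. Let $\tilde V_i^*$ be the supremum of $V_i^{\tilde\theta_i}$, stopped in the first week in which $U_i>\tilde\theta_iS$. In all other cases put $\tilde V_i^*=0$.

#### 4.1.2 Control of the Noise

Sums in this subsection are over visitors.

**Lemma 2** *There is $\eta\in(0,\gamma)$ such that the following event has probability tending to one as $T_0\to\infty$. For all $t\ge T_0$ and all intervals $I$ of indices less than $N(t)$,*
$$\sum_{i\le N(t)}\big[(V_i^*)^\kappa+(\tilde V_i^*)^\kappa\big]\le t^\gamma\log^2t,\tag{5}$$
$$\sum_{i<N(t)}\omega_i+\Big|\sum_{i\in I}M_i(t)\Big|\lesssim t^{\gamma-\eta},\qquad \sum_{i\in I}V_i^*\lesssim|I|+t^{\gamma-\eta}.\tag{6}$$
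*Moreover, every regular has $1-y_i(t)\le t^{-c}$ for $T_0\le t\le\tau$.*

**Proof** By Proposition 2, the summands in (5) have bounded means. By Markov's inequality, (5) fails somewhere in $[T,2T]$ with probability $O(\log^{-2}T)$. The sum of these probabilities over $T=2^jT_0$ tends to zero.

For (6), put $q=\min(\kappa,2)$ and choose $\eta>0$ with
$$2\eta<\min\{\gamma(1-1/q),\ (1-\gamma)B/(2S)\}.$$
From week $s_{i+1}$ onwards, player $i$ is established and has age $\gtrsim s_i^{1-\gamma}$. Before $\tau$, (H2) allows us to use the variance bound in Proposition 2. Since $EV_i(t)\le w(\theta_i)$ and $\theta_i>B/S$, Doob's inequality gives
$$E\omega_i^2\lesssim a_i(s_{i+1})^{-\theta_i}\lesssim s_i^{-4\eta}.$$
Hence $E\sum_{i\le N(t)}\omega_i\lesssim t^{\gamma-2\eta}$.

The periods $[s_i,s_{i+1})$ are disjoint, so the variables $M_i(s_{i+1})$ are martingale differences in $i$. They are bounded in $L^q$ by Proposition 2 and Garsia's inequality. Next put $W_i=\max_{s_i\le t\le s_{i+1}}V_i(t)$. Then $E_{s_i}W_i\lesssim1$, and the variables $W_i-E_{s_i}W_i$ are also martingale differences bounded in $L^q$. For either sequence, the largest absolute partial sum up to $N(t)$ has mean $O(t^{\gamma/q})=O(t^{\gamma-2\eta})$.

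Apply Markov's inequality along $T=2^jT_0$ as before. Then (6) follows, because $|M_i(t)-M_i(s_{i+1})|\le\omega_i$ for $i<N(t)$, and $V_i^*\le W_i+\omega_i$.

Finally, let $k\ge1$ and put $\rho=h_i/g_i$ for a regular $i$. Direct calculation gives
$$E_t\Delta\rho=\rho\,\big(S-U_i+O(1/g_i)\big)/Q_i .$$
Before $\tau$, in weeks when nobody is new, $U_i/S\ge u_{m+1}(\Lambda_t)-O(t^{-c})$. By hypothesis this exceeds 1 by a fixed margin. In those weeks $E_t\rho(t+1)\le(1-\mu/t)\rho(t)$, for a fixed $\mu\in(0,1)$.

In the remaining weeks the factor is $1+O(1/t)$, and the sum of $1/t$ over them is $\lesssim\sum_jt_j^{\beta-1}<\infty$. The maximal inequality for supermartingales now gives
$$\Pr\{\rho(t)>t^{-\mu}\text{ for some }T_0\le t\le\tau\}\lesssim T_0^\mu\rho(T_0)\lesssim T_0^{\mu-1}.$$
Since $1-y_i\le\rho$ and $c<\mu$, the proof is complete. ∎

The rest of this stage is deterministic and takes place on the event of Lemma 2.

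**Lemma 3** *Let $T_0\le t\le\tau$.*

*(i) The sum of $(V_i^*+\tilde V_i^*)a_i(t)^{-\gamma}$ over established visitors is $O(\log^2t)$.*

*(ii) Visitors who arrived during any interval of $O(t^{1-\eta})$ weeks after $t/4$ contribute $O(t^{-c'})$ to $\Lambda_t$, for a fixed $c'>0$.*

*(iii) Condition (H2) holds in week $t$. If $m=0$, so does (H1).*

**Proof** Let $\kappa'=\kappa/(\kappa-1)$, so that $\gamma\kappa'<1$. For the established visitors who arrived during $b$ consecutive weeks after $t/4$,
$$\sum a_i(t)^{-\gamma\kappa'}\lesssim t^{-\beta\gamma\kappa'}+t^{\gamma-1}b^{1-\gamma\kappa'} .$$
With $b=t$, the same bound holds for the sum over all established visitors. Hölder's inequality and (5) give
$$\sum(V_i^*+\tilde V_i^*)a_i(t)^{-\gamma}\lesssim\big[t^{-\gamma(\beta-1/\kappa)}+(b/t)^{1-\gamma-1/\kappa}\big]\log^2t .$$
This proves (i).

By Proposition 2, $y_i(t)\lesssim V_i^*a_i(t)^{-\gamma}t^{2\varepsilon(T_0)}$, which gives (ii) for large $T_0$. Together with (5), it also shows that every established visitor has
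$$y_i(t)\lesssim t^{-\gamma(\beta-1/\kappa)+2\varepsilon(T_0)}\log^2t.$$
Lemma 2 covers the regulars, so (H2) holds. If $m=0$, part (i) gives $\Lambda_t\lesssim t^{-\beta(1-\gamma-\theta_i)}\log^2t$, which implies (H1). ∎

For $m=0$ we conclude that $\tau=\infty$. Now let $m\ge1$ and suppose that $\tau=T<\infty$. Then $T>T_0$, and (H1) fails in week $T$. We rule out both ways in which it can fail.

Put $\ell=\log T$ and $b=T^{1-\eta}$. Call a quantity *negligible*, and denote it by $\mathcal N$, if it is $O(\ell^{-p})$ for every $p$. In particular, any fixed positive power of $T^{-\varepsilon(T)}=e^{-\sqrt\ell}$ is negligible.

#### 4.1.3 The Crowd Cannot Thin Out

This is the delicate direction. Young visitors lose interest quickly, and their loss almost cancels the gain from fresh arrivals. The sign of $D_i$ in (3) lets us show that a surplus remains.

**Lemma 4** *It is impossible that $v(T)>1-\gamma+\varepsilon(T)$.*

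**Proof** Suppose otherwise, and put
$$\theta=1-\gamma+\varepsilon(T),\qquad \delta=\ell^{-5/(1-\gamma)},\qquad \nu=n\gamma T^{\gamma-1},\qquad A=\lfloor(\ell/\nu)^{1/\theta}\rfloor .$$
Then $\nu A^\theta\asymp\ell$, while $A/T$ and $\nu b^\theta$ are negligible.

Let $R$ be the first week in $[\max(T_0,T-A),T]$ such that $v>\theta-\delta$ throughout $[R,T]$. We cannot have $R=T_0$, since then $T\le2T_0$ and Lemma 1 gives $v(T_0)<\theta-\delta$. Therefore
$$R=T-A\qquad\text{or}\qquad v(R-1)\le\theta-\delta.\tag{7}$$
Put $L=T-R$ and $x=L/A\in[0,1]$. We claim that, for a fixed $c_1>0$,
$$\Lambda_T-\Lambda_R\ge c_1\ell x-O(x)-O(\delta\ell^2x^\theta)-\mathcal N.\tag{8}$$
This is trivial if $L=0$. Otherwise $R<\tau$, so $\Lambda_R=O(1)$.

*Reduction to two cohorts.* If $t_i\le R-A$, then $g_i$ does not fall between $R$ and $T$, and $Q_i$ grows by a factor $1+O(x)$. Such visitors lose $O(x)$ in total. By Lemma 3, those with $R-b<t_i\le R$ contribute negligibly to $\Lambda_R$. Those with $t_i>\max(R,T-b)$ can only add to $\Lambda_T$. There remain
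$$I_1=\{i:R-A<t_i\le R-b\},\qquad I_2=\{i:R<t_i\le T-b\}.$$
Write $\alpha_i(r)=a_i(r)^{\theta-1}$. For $i\in I_2$, set all quantities in week $R$ equal to zero.

Let $z_i\in[0,b^{\theta-1}]$ be weights that are monotone on each of $I_1$ and $I_2$. Since $T^{\gamma-\eta}b^{\theta-1}$ is negligible, summation by parts in (6) gives, for $r\in\{R,T\}$,
$$\sum z_iM_i(r)=\mathcal N,\qquad \sum z_iV_i^*\lesssim\sum z_i+\mathcal N.\tag{9}$$
In particular $\sum V_i^*\alpha_i(r)\lesssim\ell$.

On $I_1\cup I_2$, the difference $\theta_i-\theta$ is negligible. By Proposition 2 and (H2), we may therefore replace $y_i(r)$ by $V_i(r)\alpha_i(r)$, and $w(\theta_i)$ by $w(\theta)$, with negligible total error. Now insert (3). Because $D_i(R)\ge0$ and $\alpha_i(R)\ge\alpha_i(T)$ on $I_1$, the two cohorts contribute to $\Lambda_T-\Lambda_R$ at least
$$w(\theta)\sum\big[\alpha_i(T)-\alpha_i(R)\big]-\sum\big[D_i(T)-D_i(R)\big]\alpha_i(T)-\mathcal N.\tag{10}$$

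*The first sum in (10).* An interval of $d$ weeks within $[T-2A,T]$ contains $\nu d(1+O(A/T))+O(1)$ arrivals. Comparing with integrals, and using that $\nu b^\theta$ is negligible, the sum equals
$$\nu\int_0^{A+L}a^{\theta-1}da-\nu\int_0^{A}a^{\theta-1}da+\mathcal N=\frac{\nu A^\theta}{\theta}\big[(1+x)^\theta-1\big]+\mathcal N .$$
This supplies the term $c_1\ell x$ in (8).

*The second sum in (10).* By (2), (4) and the choice of $R$, for $\max(R,t_i)\le r<T$,
$$\Delta D_i(r)\lesssim \frac{V_i^*}{a_i(r)}\big(\delta+\mathbf 1\{\text{some }j>i\text{ is new in week }r\}\big).$$
The sum of $1/a_i(r)$ over the weeks selected by the indicator is $O(T^{\beta-1+\gamma}\ell)$, which is negligible. The sum over all the weeks is $O(\ell\min\{1,L/a_i(T)\})$. By (9), the second sum in (10) is therefore
$$\lesssim\delta\ell\,\nu\int_0^\infty a^{\theta-1}\min\{1,L/a\}\,da+\mathcal N\lesssim\delta\ell^2x^\theta+\mathcal N .$$
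This proves (8).

*The contradiction.* If $x\le\sqrt\delta$, then $\ell^2x^\theta\le\ell^{-1/2}$. If $x>\sqrt\delta$, then $\delta\ell^2\le x$. Thus, for large $T_0$, (8) implies
$$\Lambda_T-\Lambda_R\ge\tfrac12c_1\ell x-o(\delta).\tag{11}$$

In the first case of (7) we have $x=1$, so $\Lambda_T\gtrsim\ell$. But $v(T)>1-\gamma$ means that $\Lambda_T<\lambda_m$.

In the second case $v(T)-v(R-1)>\delta$, so $\Lambda_{R-1}-\Lambda_T\gtrsim\delta$. In one week an established player's probability falls by a fraction at most $O(T^{-\beta})$. Hence $\Lambda_R-\Lambda_T\gtrsim\delta$, contrary to (11). ∎

#### 4.1.4 The Crowd Cannot Swell

**Lemma 5** *It is impossible that $v(T)<1-\gamma-\varepsilon(T)$.*

**Proof** Suppose otherwise. Let $R$ be the last week in $[\max(T_0,T/2),T)$ with $v(R)\ge1-\gamma-\varepsilon(T)/2$. If there is no such week, Lemma 1 forces $T_0<T/2$, and we put $R=\lceil T/2\rceil$.

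By (2), a visitor with $t_i>R$ has $U_i\le\tilde\theta_iS$ in all her weeks before $T$. If she is established in week $T$, then
$$y_i(T)\lesssim\tilde V_i^*a_i(T)^{-\gamma}T^{-\beta\varepsilon(T)/4}.$$
By Lemma 3(i), these visitors contribute negligibly to $\Lambda_T$. By Lemma 3(ii), so do those with $R-b<t_i\le R$.

For visitors with $t_i\le R-b$ we have
$$V_i(T)\le V_i(R)+2\omega_i,\qquad a_i(R)/a_i(T)\le R/T,\qquad 1-\theta_i\ge\gamma/2 .$$
By (6), the sum of $\omega_ia_i(T)^{\theta_i-1}$ over them is $O(T^{-\eta(1-\gamma)+2\varepsilon(T_0)})$, which is negligible. Proposition 2 and (H2) now give
$$\Lambda_T\le(R/T)^{\gamma/2}\Lambda_R+\mathcal N .$$

If $v(R)\ge1-\gamma-\varepsilon(T)/2$, then $\Lambda_T-\Lambda_R\gtrsim\varepsilon(T)$, which contradicts this bound. Otherwise $R=\lceil T/2\rceil$. Since $\Lambda_R=\lambda_m+O(\varepsilon(R))$, the bound gives $\Lambda_T<\lambda_m$. This contradicts $v(T)<1-\gamma$. ∎

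#### 4.1.5 Positive Convergence Result

**Proposition 3** *Part (a) of Theorem 1 holds.*

**Proof** For large $T_0$, the history of Lemma 1 followed by the event of Lemma 2 has positive probability. On this event $\tau=\infty$, by Lemmas 3–5. Then (H1) and (H2) hold in every week from $T_0$ onwards, so play settles at $(k,\lambda_m)$. The case $k=C$ is included because $u_1(0)=G/S>1$. ∎

### 4.2 Proof of Main Result: Second Stage

We return to the unconditioned process.

#### 4.2.1 Rewarding Visits Produce an Unbounded Crowd

**Lemma 6** *Almost surely the following holds. Suppose that $\theta\in(1-\gamma,1)$ and that, for all large $i$ and all $r\ge t_i$,*
$$U_i(r)\ge\theta S-e_i(r),\qquad\text{where } e_i\ge0\ \text{ and }\sum_{t_i\le r<4t_i}\frac{e_i(r)}{a_i(r)}=o(\log t_i).$$
*Then there is $\zeta>0$ such that $\sum_iy_i(t)\ge t^\zeta$ for all large $t$.*

**Proof** By Proposition 1, for $t_i\le t\le4t_i$,
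$$\log g_i(t)\ge\theta\log h_i(t)-X_i-o(\log t).$$
Since $y_i\ge\frac12\min\{1,g_i/h_i\}$ and $h_i\lesssim t$, it follows that $y_i(t)\ge e^{-X_i}t^{\theta-1-o(1)}$.

Fix a rational $\zeta>0$. By Markov's inequality, the probability that more than half of the arrivals in $(T,2T]$ have $X_i>\zeta\log T$ is $O((\zeta\log T)^{-2})$. Almost surely, for every such $\zeta$, this happens for only finitely many $T=2^j$.

For $2T\le t<4T$, the other half of these arrivals contribute at least $t^{\gamma+\theta-1-\zeta-o(1)}$. Now take $3\zeta<\gamma+\theta-1$. ∎

#### 4.2.2 Negative Convergence Result

**Proposition 4** *Part (b) of Theorem 1 holds.*

**Proof** Suppose that play settles at $(k,\lambda)$.

*The latest arrival.* We have $y_j(t_{j+1})\to0$. Since $g_j$ never falls, for $t_j\le r<t_{j+1}$,
$$y_j(r)\lesssim\min\{1,\ y_j(t_{j+1})\,a_j(t_{j+1})/a_j(r)\}.$$
Consequently
$$\sum_{t_j\le r<t_{j+1}}y_j(r)=o(t_{j+1}-t_j).\tag{12}$$
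By Le Cam's inequality, uniformly over visitors,
$$U_i(r)=Su_m(\lambda)+o(1)-e_i(r),\qquad 0\le e_i(r)\le G\,y_{N(r)}(r)\,\mathbf 1\{i<N(r)\}.\tag{13}$$
The same holds for regulars, with $u_{m+1}$ in place of $u_m$.

*The regulars.* For a regular, (12) gives $\sum_{r<t}e_i(r)/Q_i(r)=o(\log t)$. If $u_{m+1}(\lambda)<1$, Proposition 1 would give $\log(g_i/h_i)\to-\infty$, contrary to $y_i\to1$. So $k\ge1$ implies $u_{m+1}(\lambda)\ge1$. In particular $k\le C$.

*The visitors.* By (12),
$$\sum_{t_i\le r<4t_i}\frac{e_i(r)}{a_i(r)}\le\sum_{j>i,\ t_j<4t_i}\frac{o(t_{j+1}-t_j)}{t_j-t_i}=o(\log t_i).$$
If $u_m(\lambda)>1-\gamma$, then (13) and Lemma 6 contradict $\lambda<\infty$. If $u_m(\lambda)=1-\gamma$, then $m\ge1$ and $\lambda=\lambda_m$, as required.

It remains to treat $u_m(\lambda)<1-\gamma$. For rational $\theta\in(0,1-\gamma)$, let $\bar V_i^\theta$ be $V_i^\theta$ stopped in the first week in which $U_i>\theta S$. By Proposition 2,
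$$E\sum_{i<j}\bar V_i^\theta(t_j)\,a_i(t_j)^{\theta-1}\lesssim t_j^{\gamma+\theta-1}\to0 .$$
By Fatou's lemma, almost surely these sums have lower limit zero for every such $\theta$.

Choose $\theta>u_m(\lambda)$. By (13), only finitely many visitors are ever stopped, and each of these has $y_i\to0$. For the others, $y_i\lesssim\bar V_i^\theta a_i^{\theta-1}$. Hence $\lambda=0$. Since $u_m(0)=G/S$ for $m\ge1$, we must have $m=0$, and again $\lambda=\lambda_m$. ∎

Equation (12), Le Cam's inequality and the strong law for bounded martingale differences also give the fact promised in Section 3.3: the long-run frequency distribution of attendance is that of $k+\mathrm{Poi}(\lambda)$.

### 4.3 Proof of Main Result: Concluding Stage

**Proposition 5** *Part (c) of Theorem 1 holds.*

**Proof** Since $U_i\ge B$, Lemma 6 applies with $\theta=B/S>1-\gamma$ and $e_i=0$. For large $t$, the conditional probability that at most $C$ players attend is therefore at most
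$$2^C\prod_i\big(1-y_i(t)/2\big)\le2^Ce^{-t^\zeta/2}.$$
By the conditional Borel–Cantelli lemma, there are only finitely many such weeks. The same bound gives $U_i(t)\to B<S$. Proposition 1 then gives $g_i/h_i\to0$ for every $i$. ∎

Propositions 3, 4 and 5 prove Theorem 1.

## 5 Conclusion

Sorting in the El Farol bar problem is sensitive to the assumption that the town is closed. Reinforcement learners give up a disappointing activity only at a polynomial rate, so even a dwindling stream of newcomers can keep the bar overcrowded. In every steady state with a crowd, the growth exponent $\gamma$ is exactly the fraction by which a visit falls short of a night at home.

For a fixed bar and sufficiently small $\gamma$, inequality (1) is strict for every $1\le m\le C$, so every number of regulars from 0 to $C$ is attainable. As $\gamma\to0$, the equation for $\lambda_m$ becomes $u_m(\lambda)=1$. This is the Poisson form of the indifference condition for Whitehead's mixed equilibria. Slow polynomial growth thus makes attainable the counterparts of equilibria that are unstable in a fixed population.

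Some questions remain open. We have not proved that play always settles when $\gamma<1-B/S$, nor estimated how likely each steady state is. We have also not treated $\gamma=1-B/S$, equality in (1), $B=0$ or $h_0\le S$.

## A First Appendix

**Proof of Proposition 1** Omit the index $i$. Let $\pi\in\{B,G\}$ be the payoff that the player would receive by going. Given the past, $\pi$ has mean $U$ and is independent of her own choice. Therefore
$$E_t\Delta\log g=\frac gQE_t\log\Big(1+\frac\pi g\Big)=\frac UQ+O\Big(\frac1{gQ}\Big),\qquad E_t(\Delta\log g)^2\lesssim\frac1{gQ}.$$
The process $1/g$ is a bounded supermartingale, and
$$-E_t\Delta(1/g)=\frac1Q\,E_t\frac{\pi}{g+\pi}\gtrsim\frac1{gQ}.$$
By Garsia's inequality, $\sum_t1/(gQ)$ is bounded in $L^2$, uniformly over players.

Thus $\log g-\sum U/Q$ is the sum of a constant, a martingale bounded in $L^2$, and a process whose total variation is bounded in $L^2$. Doob's inequality bounds its supremum in $L^2$. The same argument applies to $h$, with $S$ in place of $\pi$. ∎

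## B Second Appendix

**Proof of Proposition 2** The functional equation of $\Gamma$ and Stirling's formula give
$$f_\theta(h+S)=f_\theta(h)(1-\theta S/h),\qquad f_\theta(h)=(h/S)^{-\theta}(1+O(1/h)).$$
Also $f_\theta(h)\asymp h^{-\theta}$ for $h\ge h_0$. These statements hold uniformly for $\theta$ in compact subsets of $(0,h_0/S)$.

*Part 1.* With probability $g/Q$ the player goes, and $V^\theta$ rises by $\pi V^\theta/g$. With probability $h/Q$ she stays at home, and $V^\theta$ falls by $\theta SV^\theta/h$. Taking expectations gives the identity.

*Part 2.* We have $V^\theta\gtrsim gQ^{-\theta}=yQ^{1-\theta}$, which is the first bound. The player has gone at most $g/B$ times, so $h$ and $Q$ both equal $Sa+O(g)=Sa(1+O(y))$. Also $1/a\lesssim y$. These facts give the expansion of $y$ when $y$ is small. In that case $g\le h\asymp a$, so
$$E_t(\Delta V^\theta)^2\lesssim\frac{(V^\theta)^2}{Q}\Big(\frac1g+\frac1h\Big)\lesssim\frac{V^\theta f_\theta(h)}{Q}\lesssim V^\theta a^{-1-\theta}.$$

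*Part 3.* Fix $p>\kappa$ with $h_0/S-p\theta$ still positive and bounded away from zero. Let $K\ge G$, and suppose that $U\le\theta S$. By Taylor's formula there is a constant $K_0$, independent of $K$, such that
$$g\,E_t\big[(g+K+\pi)^p-(g+K)^p\big]\le p\theta S\,g(g+K)^{p-1}+K_0\,g(g+K)^{p-2}.$$
Choose $K\ge K_0/(p\theta S)$. The right side is then at most $p\theta S(g+K)^p$.

Put $Z=(g+K)^pf_{p\theta}(h)$. Going to the bar contributes at most $p\theta SZ/Q$ to the drift of $Z$, and staying at home contributes exactly $-p\theta SZ/Q$. The stopped process $Z$ is therefore a supermartingale. Since $Z\asymp(V^\theta)^p$, the maximal inequality gives, conditionally on the history before week $s$,
$$\Pr\Big\{\sup_tV^\theta(t)>zV^\theta(s)\Big\}\lesssim z^{-p}.$$
As $p>\kappa$, integrating this tail proves the claim. ∎
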